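# Sharp Limits on Improving Weighted Ridge Regression for Independent Weak Signals under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection leaves behind weak signals whose joint effect may be large, and a ridge penalty on the unselected coefficients recovers part of it. We determine how much more any estimator can recover in a Gaussian linear model. The strong coefficients are arbitrary. The others are independent, centered and at most $\delta$ marginal standard errors in size, with otherwise arbitrary distributions. Risks are averaged over the weak coefficients and maximized over the strong ones, and the ridge weights are inverse variances.

On every design, no estimator improves on the in-sample prediction risk of weighted ridge, or on its gain over submodel least squares, by more than a factor $\exp(C\delta^2)$. The constant $C$ is absolute, and the order of the exponent is optimal. For general quadratic losses and $\delta\le1$, the worst-case risk factor is $1+2\pi^2\Lambda\delta^{-2}e^{-\pi^2/\delta^2}$ up to a relative error $O(\delta^2)$, where $\Lambda$ bounds the signal-to-noise matrix of the weak effects. Uniform efficiency therefore has a sharp threshold at $\delta^2\log\Lambda=\pi^2$. For normal scale mixtures with bounded scales, the dependence on $\Lambda$ disappears.

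*Keywords:* Bayes risk; Entropic central limit theorem; Information inequality; Post selection; Ridge regression; Weak signals.

## 1 Introduction

In genetic and economic studies, a response often depends on a few covariates with visible effects and on many whose effects are too small to detect one at a time. We consider the linear model

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where $X=(x_1,\dots,x_p)$ is fixed and $p$ may be far larger than $n$.

The Lasso (Tibshirani, 1996) and least squares after selection (Belloni and Chernozhukov, 2013) discard the small effects. Gao, Ahmed and Feng (2016) divided the covariates into a strong set $S_1$, a weak set $S_2$ and a null set $S_3$. They fitted a weighted ridge regression that penalizes only the unselected coefficients, thresholded it, and shrank it toward submodel least squares. Their risk analysis compares four estimators when the three sets have been identified and $|S_1|+|S_2|\le n$. Related methods include lava (Chernozhukov, Hansen and Liao, 2017) and sparse linear mixed models (Zhou, Carbonetto and Stephens, 2013).

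Such comparisons leave open how much the discarded covariates can contribute at all. Weighted ridge is the best linear unbiased predictor (Henderson, 1975), and it is optimal when the weak coefficients are normal. When most of them are exactly zero, a nonlinear method might do much better, particularly if it can exploit correlations among the covariates.

Existing answers restrict the design or the competitors. For random designs, Dicker (2016) proved asymptotic minimaxity of ridge over spheres, Dobriban and Wager (2018) found its limiting risk, and Barbier et al. (2019) found the limiting Bayes risk when the design entries are independent. Stark, Köstenberger and Dörnemann (2026) characterized when ridge is optimal among spectral filters. Shen and Xiu (2026) showed that, under weak signals and random designs, ridge improves on the zero predictor out of sample while the Lasso asymptotically does not. For general designs, Juditsky and Nemirovski (2018) proved that linear estimators are minimax up to logarithmic factors over a class of sets containing boxes. That result concerns the least favorable distribution of the coefficients. We compare ridge with all estimators for each distribution and each design.

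Our contributions are the following.

1. For independent, centered weak coefficients of at most $\delta$ standard errors, weighted ridge is optimal for in-sample prediction up to $\exp(C\delta^2)$. There is no condition on $n$, $p$, the design or the sparsity. The same factor bounds the attainable gain over the submodel, even when that gain is a tiny fraction of the risk.
2. For general quadratic losses, which include estimation of a strong coefficient, the design does matter. We find the worst-case inefficiency with its exact asymptotic constant as $\delta\to0$.
3. For spike-and-slab laws and other normal scale mixtures with bounded scales, we give explicit efficiency bounds for every quadratic loss and every design.

Section 2 gives the model, and Section 3 the estimators and risk criteria. Section 4 states the results, Section 5 describes the least favorable examples, and Section 6 concludes. The Appendix contains the proofs.

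## 2 Model description and basic notation

### 2.1 Signal strength

Write $X=(X_1,U)$ and $\beta=(\beta_1',\beta_U')'$, where $X_1$ contains the $p_1\ge0$ columns in $S_1$. All columns are nonzero. We make the following assumptions.

- **(A1)** $X_1$ has full column rank, and $\beta_1\in\mathbb R^{p_1}$ is fixed and arbitrary.
- **(A2)** The $\beta_j$, $j\notin S_1$, are independent of each other and of $\varepsilon$, with mean $0$ and variances $v_j>0$.
- **(A3)** $\|x_j\|\,|\beta_j|\le\delta\sigma$ almost surely for $j\notin S_1$.

The distributions may differ across $j$ and may put almost all their mass at zero. Thus $S_2$ and $S_3$ are the random sets of nonzero and zero coefficients outside $S_1$. Fixed magnitudes with random signs, as in the simulations of Gao, Ahmed and Feng (2016), are a special case.

When $\|x_j\|^2=n$, (A3) reads $|\beta_j|\le\delta\sigma/\sqrt n$, which is their local condition (A2''). It does not limit the total strength of the weak signals. We also consider an alternative condition.

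- **(A3')** For $j\notin S_1$, $\beta_j=t_j\zeta_j$ with $\zeta_j\sim N(0,1)$ and $0\le\|x_j\|t_j\le\tau\sigma$, where all the $t_j$, the $\zeta_j$ and $\varepsilon$ are independent.

### 2.2 Additional notation

Let $P_1$ be the projection on the span of $X_1$, and put $M_1=I-P_1$ and $V=\operatorname{diag}(v_j)$. The signal-to-noise matrix of the weak effects is

$$K=\sigma^{-2}M_1UVU'M_1 .$$

We write $\|K\|$ for its largest eigenvalue and set

$$d(K)=\operatorname{tr}K(I+K)^{-1},\qquad g(K)=\operatorname{tr}K^2(I+K)^{-1}=\operatorname{tr}K-d(K).$$

The *canonical model* is the case with $p_1=0$, $\sigma=1$ and arbitrary unit columns $e_j$:

$$y=\mu+z,\qquad \mu=\sum_j b_je_j,\qquad z\sim N(0,I).\tag{2}$$

There $v_j=\operatorname{Var}b_j$, $K=\sum_jv_je_je_j'$, and $\Gamma=(e_j'e_k)$ is the Gram matrix. The standard normal density is $\phi$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

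## 3 Estimators and risk criteria

The restricted estimator (RE) is least squares on $X_1$. The weighted ridge estimator (WR) is

$$\hat\beta^{\rm WR}=\arg\min_\beta\Big\{\|y-X\beta\|^2+\sum_{j\notin S_1}\frac{\sigma^2}{v_j}\beta_j^2\Big\}.\tag{3}$$

For every $\beta_1$, its mean squared error matrix is

$$\Sigma=\{\sigma^{-2}X'X+\operatorname{diag}(0,V^{-1})\}^{-1}.$$

The in-sample prediction risk of an estimator $\hat\mu$ is

$$R(\hat\mu)=\sigma^{-2}\sup_{\beta_1}E\|\hat\mu-X\beta\|^2,$$

where the expectation is over $\beta_U$ and $\varepsilon$. Direct calculation gives

$$R^{\rm RE}=p_1+\operatorname{tr}K,\qquad R^{\rm WR}=p_1+d(K),\qquad R^{\rm RE}-R^{\rm WR}=g(K).$$

Let $R^*$ be the infimum of $R(\hat\mu)$ over all measurable estimators.

**Definition 1.** The inefficiency of weighted ridge is

$$\mathcal E=\sup_{Q\succeq0,\;Q\ne0}\ \frac{\operatorname{tr}(Q\Sigma)}{\inf_{\hat\beta}\sup_{\beta_1}E(\hat\beta-\beta)'Q(\hat\beta-\beta)}\ \ge1 .$$

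The choices of $Q$ cover any single contrast, the vector of strong coefficients, and prediction at new covariates.

**Remark 1.** The competitors in $R^*$ and $\mathcal E$ may know $S_1$, $\sigma$ and the distributions of the weak coefficients. They include every procedure built from data-driven selection, thresholding or shrinkage. For competitors that are equivariant under shifts of $\beta_1$, the supremum over $\beta_1$ can be dropped.

## 4 Optimality properties

### 4.1 Prediction risk

**Theorem 1.** *There are absolute constants $0<c<C$ such that the following hold for every $\delta>0$.*

*(i) Under (A1)–(A3), for all $n$, $p$ and $X$,*

$$R^*-p_1\ \ge\ e^{-C\delta^2}(R^{\rm WR}-p_1),\tag{4}$$

$$R^{\rm RE}-R^*\ \le\ e^{C\delta^2}(R^{\rm RE}-R^{\rm WR}).\tag{5}$$

*(ii) If $C$ is replaced by $c$, each inequality fails for some model satisfying (A1)–(A3).*

As $\delta\to0$, weighted ridge is therefore asymptotically optimal, uniformly over designs and distributions. For fixed $\delta$ it is optimal up to a constant.

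Inequality (5) says that the largest possible gain from the discarded covariates is $g(K)\{1+O(\delta^2)\}$ for small $\delta$. This does not follow from (4). When $\|K\|$ is small, RE and WR have nearly equal risks, and (5) still identifies the best attainable gain to leading order.

The main tool is an entropy bound. For a centered random vector $y$, let $D(y)$ be the Kullback–Leibler divergence of its law from the normal law with the same mean and covariance.

**Lemma 1.** *There is an absolute constant $C_0$ such that, in model (2) under (A2) and (A3),*

$$D(y)\le(e^{C_0\delta^2}-1)\min\{d(K),g(K)\}.$$

Quantitative entropic central limit theorems, such as those of Artstein et al. (2004) and Eldan, Mikulincer and Zhai (2020), rely on a spectral gap or on log-concavity. Here the summands may be discrete, the regression noise does the smoothing, and the dimension does not appear. The chain-rule decomposition in our proof is the decision-feedback one of Shamai and Laroia (1996). The link between $D(y)$ and the excess risk of linear estimation goes back to Guo, Shamai and Verdú (2005).

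The benchmark can be approached without knowing $S_1$ or the variance.

**Corollary 1.** *Assume (A1)–(A3) with $\delta\le1$, $\|x_j\|^2=n$, a common variance $v_j=v$, and $p_1\le s$. There is a convex combination $\hat\mu$ of weighted ridge fits, computed from $(y,X,\sigma,s)$ alone, such that*

$$R(\hat\mu)\le e^{C\delta^2}R^*+C(s+1)\log(p+1).$$

No minimum signal or eigenvalue condition is needed. The procedure searches over all subsets of size at most $s$, so it is practical only for small $s$.

### 4.2 Strong coefficients and general losses

Let $\mathcal E(\delta,\Lambda)$ be the supremum of $\mathcal E$ over all $n$, $p$, designs and distributions satisfying (A1)–(A3) and $\|K\|\le\Lambda$. Put

$$\eta=\eta(\delta)=2\pi^2\delta^{-2}e^{-\pi^2/\delta^2}.$$

**Theorem 2.** *For $0<\delta\le1$ and $\Lambda>0$,*

$$(1-3\eta)(1+\Lambda\eta)\ \le\ \mathcal E(\delta,\Lambda)\ \le\ (1+C\delta^2)(1+\Lambda\eta).$$

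*The lower bound already holds for the estimation of a single strong coefficient.*

**Corollary 2.** *Let $\delta_n\to0$.*

*(i) $\mathcal E(\delta_n,\Lambda_n)\to1$ if and only if $\Lambda_n\eta(\delta_n)\to0$.*

*(ii) If $\delta_n^2\log\Lambda_n\to t$, then $\mathcal E(\delta_n,\Lambda_n)\to1$ when $t<\pi^2$, and $\mathcal E(\delta_n,\Lambda_n)\to\infty$ when $t>\pi^2$.*

*(iii) Under (A1)–(A3) with $\limsup\delta_n^2\log p_n<\pi^2$, we have $\mathcal E\to1$ along every sequence of designs with $p_n$ columns.*

The dependence on $\Lambda$ comes from lattice structure in the weak effects. It is absent for normal scale mixtures.

**Theorem 3.** *Under (A1), (A2) and (A3'), every design satisfies $\mathcal E\le1+\tau^2$. If $\tau<1$, it also satisfies $\mathcal E\le(1-\tau^4)^{-1/2}$.*

For example, take a spike-and-slab law whose slab standard deviation is half a standard error. Then no estimator of any contrast reduces the risk of weighted ridge by more than 3.2%, whatever the sparsity, dimension and collinearity.

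The van Trees inequality cannot give these results, since a prior with atoms has no finite Fisher information. We use test functions in the general framework of Weinstein and Weiss (1988).

**Definition 2.** Let $\xi\sim N(0,1)$ be independent of $b_j$ and of its mixing variable, if there is one. A *score* for $b_j$ is a square-integrable function $\psi_j$ of these variables such that

$$E(\psi_j\mid b_j+\xi)=0,\qquad E(b_j\psi_j)=1.$$

We write $\bar\psi_j(\xi)=E(\psi_j\mid\xi)$.

**Lemma 2.** *In model (2) under (A2), suppose that each $b_j$ has a score with*

$$v_jE\operatorname{Var}(\psi_j\mid\xi)\le A,\qquad E\{\bar\psi_j(\xi)+\xi\}^2\le B,$$

*where $A>0$. Then*

$$E\operatorname{Cov}(b\mid y)\succeq\{\Gamma+(A+B\|K\|)V^{-1}\}^{-1}.$$

This reduces the problem for an arbitrary design to a scalar one: finding a score whose conditional mean is nearly linear.

## 5 Least favorable examples

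Take $\sigma=1$. In the first three cases, $n=1$, $p_1=0$ and every column equals $1$.

**Case 1.** For $\delta\le1$, take $\lceil2/\delta^2\rceil$ coefficients, each equal to $\delta$ with probability $1/3$ and to $-\delta/2$ otherwise. A quadratic correction exploits the skewness and gains order $\delta^2$.

**Case 2.** Take one coefficient equal to $\pm\delta$ with equal probabilities. For large $\delta$, its sign is recovered almost without error.

**Case 3.** Take one coefficient equal to $\pm\delta$ with probability $q/2$ each and to $0$ otherwise, and let $q\to0$. The optimal gain exceeds the ridge gain by a limiting factor of at least $\sinh(\delta^2)/\delta^2$.

**Case 4.** Let the strong covariate be an intercept. Give each observation $L$ indicator columns of its own, with $L$ even and coefficients $\pm\delta$ with equal probabilities. The total weak effect on each observation then lies in $2\delta\mathbb Z$. A faint periodic component survives the noise and carries information about the intercept that no linear method uses.

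Cases 1–3 prove Theorem 1(ii), and Case 4 proves the lower bound in Theorem 2.

## 6 Conclusion and discussion

When weak coefficients are independent and individually well below the noise level, a correctly weighted ridge fit recovers essentially everything they offer for in-sample prediction. Separating them from exact zeros is unnecessary, and further thresholding or shrinkage changes the attainable gain only at relative order $\delta^2$. For the strong coefficients, ridge is uniformly efficient below the threshold $\delta^2\log\Lambda=\pi^2$ and can be arbitrarily inefficient above it.

The results assume normal errors and average over independent weak coefficients, so they do not give domination at each fixed coefficient vector. We have not optimized the constant $C$. The threshold is sharp in terms of $\Lambda$, while the condition on $p$ in Corollary 2(iii) is only shown to be sufficient. Finally, Theorem 1(ii) shows that constant-factor optimality cannot hold uniformly up to the selection threshold $\delta\asymp\sqrt{\log p}$.

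## Appendix

### Reduction to the canonical model

Take $\sigma=1$. Give $\beta_1$ the prior $N(0,\rho^2(X_1'X_1)^{-1})$, independently of everything else, and put $\kappa=\rho^2/(1+\rho^2)$. Each supremum over $\beta_1$ is at least the corresponding Bayes risk.

Given $(\beta_U,y)$, the vector $\beta_1$ is normal with mean $\kappa(X_1'X_1)^{-1}X_1'(y-U\beta_U)$ and covariance $\kappa(X_1'X_1)^{-1}$. Hence

$$E\operatorname{Cov}(\beta\mid y)=\kappa\Sigma_0+L_\kappa N_\kappa L_\kappa',\qquad L_\kappa=\begin{pmatrix}-\kappa(X_1'X_1)^{-1}X_1'U\\ I\end{pmatrix},$$

where $\Sigma_0=\operatorname{diag}((X_1'X_1)^{-1},0)$ and $N_\kappa=E\operatorname{Cov}(\beta_U\mid y)\preceq V$.

Integrating out $\beta_1$ and whitening shows that $N_\kappa$ is the mean posterior covariance in the model with no strong signals and design $U_\kappa=(M_1+\sqrt{1-\kappa}\,P_1)U$. These columns are nonzero and no longer than those of $U$. After normalization the model is canonical and inherits (A3) or (A3').

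As $\kappa\to1$, we have $U_\kappa VU_\kappa'\to K$ and $XL_\kappa-U_\kappa\to0$. Block inversion gives

$$\Sigma=\Sigma_0+L_1(U'M_1U+V^{-1})^{-1}L_1'.$$

It therefore suffices to work in model (2). With $\mathcal R=E\|\mu-E(\mu\mid y)\|^2$, Theorem 1(i) follows from

$$\mathcal R\ge e^{-C\delta^2}d(K),\qquad \operatorname{tr}K-\mathcal R\le e^{C\delta^2}g(K).\tag{6}$$

Likewise, a bound $E\operatorname{Cov}(b\mid y)\succeq(\Gamma+\lambda V^{-1})^{-1}$, with $\lambda\ge1$ continuous in $\|K\|$, gives $\mathcal E\le\lambda$.

### Proof of Lemma 1

Put

$$K_j=\sum_{k\le j}v_ke_ke_k',\qquad y_j=z+\sum_{k\le j}b_ke_k,\qquad s_j=e_j'(I+K_{j-1})^{-1}e_j\in(0,1],$$

and $\ell_j=v_js_j$. Write $\mathcal I$ for mutual information. The chain rule and the determinant lemma give

$$D(y)=\tfrac12\log\det(I+K)-\mathcal I(b;y)=\sum_jD_j,\qquad D_j=\tfrac12\log(1+\ell_j)-\mathcal I(b_j;y_j).$$

*Step 1: a scalar projection.* Fix $j$, write $\ell=\ell_j$, and let $w=s_j^{-1/2}(I+K_{j-1})^{-1}e_j$. Then $w'(I+K_{j-1})w=1$, $\|w\|\le1$ and $w'e_j=\sqrt{s_j}$. Define

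$$a_k=b_kw'e_k,\qquad a=a_j,\qquad T=w'y_j=w'z+\sum_{k\le j}a_k,$$

$$\alpha=\delta\|w\|,\qquad \gamma=\sum_{k\le j}\operatorname{Var}a_k=1+\ell-\|w\|^2 .$$

We have $|a_k|\le\alpha$ and $\operatorname{Var}a=\ell\le\alpha^2$. The variable $T-a$ is independent of $a$ and has variance $1$.

Let $m(t)=E\phi(t-a)$, let $\phi_{1+\ell}$ be the $N(0,1+\ell)$ density, and put $F=\log(m/\phi_{1+\ell})$. Compare the true posterior of $a$ given $T$ with the posterior computed as if $T-a$ were standard normal. Nonnegativity of their divergence gives the mismatched-decoding bound (Merhav et al., 1994)

$$\mathcal I(b_j;y_j)\ge \mathcal I(a;T)\ge E\log\frac{\phi(T-a)}{m(T)}=\tfrac12\log(1+\ell)-EF(T).$$

Thus $D_j\le EF(T)$. For $G\sim N(0,1+\ell)$, Jensen's inequality gives $EF(G)\le0$.

*Step 2: Lindeberg replacement.* We claim that

$$D_j\le C\alpha^2e^{C\alpha^2}\ell\gamma.\tag{7}$$

If $\gamma e^{\alpha^2}>6$, then $\alpha>1$ because $\gamma\le1+\alpha^2$, and (7) follows from $D_j\le\ell/2$. Assume now that $\gamma e^{\alpha^2}\le6$.

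The derivative $F'''(t)$ is the third central moment of $a$ under its law tilted by $e^{at-a^2/2}$. The normalizing constant is at least $e^{-\ell/2}$ by Jensen's inequality, so

$$|F'''(t)|\le2\alpha\ell\, e^{\alpha|t|+\alpha^2/2}.$$

Replace $a_1,\dots,a_j$ one at a time by independent centered normal variables $\tilde a_k$ with the same variances. This turns $T$ into $G$. At step $k$, let $Z$ be the sum of the other terms. From $e^x\le1+x+x^2e^{|x|}/2$,

$$Ee^{\alpha|Z|}\le2\exp\{\alpha^2(1+\gamma e^{\alpha^2})/2\}\le2e^{4\alpha^2}.$$

Since $\operatorname{Var}a_k\le\min(\alpha^2,6)$,

$$E|a_k|^3e^{\alpha|a_k|}+E|\tilde a_k|^3e^{\alpha|\tilde a_k|}\le C\alpha e^{C\alpha^2}\operatorname{Var}a_k.$$

The first two moments match, so Taylor's formula gives

$$|EF(Z+a_k)-EF(Z+\tilde a_k)|\le C\alpha^2e^{C\alpha^2}\ell\operatorname{Var}a_k.$$

Summing over $k$ proves (7).

*Step 3: telescoping.* The Sherman–Morrison formula and $v_j\ge\ell$ give

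$$d(K_j)-d(K_{j-1})=\frac{v_j\|(I+K_{j-1})^{-1}e_j\|^2}{1+\ell}=\frac{\ell\|w\|^2}{1+\ell},\tag{8}$$

$$g(K_j)-g(K_{j-1})=v_j-\frac{\ell\|w\|^2}{1+\ell}\ge\frac{\ell\gamma}{1+\ell}.$$

By (7), $D_j\le C\delta^2e^{C\delta^2}\ell\|w\|^2\gamma$. Since $\|w\|\le1$ and $\gamma\le1+\ell\le1+\delta^2$, the product $\ell\|w\|^2\gamma$ is at most $(1+\delta^2)^2$ times either increment. Sum over $j$, and choose $C_0$ so that $C\delta^2e^{C\delta^2}(1+\delta^2)^2\le e^{C_0\delta^2}-1$ for all $\delta$. ∎

### Proof of Lemma 2

Let $\xi_j=e_j'z$, and let $\Psi_j$ be $\psi_j$ evaluated at $\xi=\xi_j$. Knowing $(y,b_{-j})$ is equivalent to knowing $(b_j+\xi_j,\ z-\xi_je_j,\ b_{-j})$. The last two entries are independent of the arguments of $\Psi_j$. Hence $E(\Psi_j\mid y,b_{-j})=0$, and

$$E[\{b-E(b\mid y)\}\Psi']=I.\tag{9}$$

A score satisfies $E\psi_j=0$ and $E\xi\psi_j=-Eb_j\psi_j=-1$. In terms of the orthonormal Hermite polynomials $H_k$, we can therefore write

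$$\bar\psi_j(\xi)=-\xi+\sum_{k\ge2}c_{jk}H_k(\xi),\qquad \sum_{k\ge2}c_{jk}^2\le B.$$

The $\Psi_j$ are conditionally independent given $z$. With $J_k=\operatorname{diag}_j(c_{jk})$ and $\circ$ denoting the entrywise product,

$$E\Psi\Psi'=\operatorname{diag}\{E\operatorname{Var}(\psi_j\mid\xi)\}+\Gamma+\sum_{k\ge2}J_k\Gamma^{\circ k}J_k .$$

The matrices $V^{1/2}\Gamma V^{1/2}$ and $K$ have the same nonzero eigenvalues, so $\Gamma\preceq\|K\|V^{-1}$. Since $\Gamma$ has unit diagonal, the Schur product theorem gives

$$\Gamma^{\circ k}\preceq\|K\|V^{-1}\circ\Gamma^{\circ(k-1)}=\|K\|V^{-1}.$$

Thus $E\Psi\Psi'\preceq\Omega:=\Gamma+(A+B\|K\|)V^{-1}$. For any vector $u$, expand $E[u'\{b-E(b\mid y)\}-u'\Omega^{-1}\Psi]^2\ge0$ and use (9). This gives $u'E\operatorname{Cov}(b\mid y)u\ge u'\Omega^{-1}u$. ∎

### A construction of scores

Let $|b|\le\delta$ have mean $0$ and variance $v$. Let $b'$ be an independent copy and $\Delta=b-b'$, so that $|\Delta|\le2\delta$ and $E\Delta^2=2v$. Given kernels $k_h$, define

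$$\psi(b,\xi)=\frac1v\,E_{b'}\Big[\Delta\,\frac{k_{|\Delta|}(\xi+\Delta/2)}{\phi(\xi)}\Big],\tag{10}$$

where the integrand is $0$ when $\Delta=0$. For bounded $f$,

$$E\psi f(b+\xi)=\frac1vE\int\Delta\,k_{|\Delta|}\Big(t-\frac{b+b'}2\Big)f(t)\,dt=0,$$

because exchanging $b$ and $b'$ changes the sign. Hence $E(\psi\mid b+\xi)=0$.

First take $k_h=\phi$. Then $Eb\psi=Eb\Delta/v=1$, so $\psi$ is a score. Jensen's inequality gives $vE\psi^2\le2e^{\delta^2}$. By the symmetry of $\Delta$,

$$\bar\psi(\xi)=-v^{-1}E_\Delta[\Delta\sinh(\Delta\xi/2)e^{-\Delta^2/8}].$$

For fixed $\Delta$, the mean square of $\sinh(\Delta\xi/2)e^{-\Delta^2/8}$ is $\sinh(\Delta^2/4)\le\Delta^2e^{\delta^2}/4$. Minkowski's inequality then gives $E\bar\psi^2\le e^{\delta^2}$.

Use these scores in model (2), and put $Z=\sum_j\Psi_jv_j(I+K)^{-1}e_j$. By (9), $E[\{\mu-E(\mu\mid y)\}'Z]=d(K)$. The matrix with columns $\sqrt{v_j}(I+K)^{-1}e_j$ has operator norm at most $1$. Conditioning on $z$ therefore gives

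$$E\|Z\|^2\le\sum_jv_j^2E\psi_j^2+\sum_jv_jE\bar\psi_j^2\le3e^{\delta^2}\operatorname{tr}K.$$

The Cauchy–Schwarz inequality yields

$$\mathcal R\ge\frac{d(K)^2}{3e^{\delta^2}\operatorname{tr}K}.\tag{11}$$

### Proof of Theorem 1

*Step 1: entropy controls the excess risk.* Let $N=E\operatorname{Cov}(\mu\mid y)$ and $N_0=K(I+K)^{-1}$, so that $N\preceq N_0\preceq I$. Let $\tilde y=\mu+\tilde z$ be a second observation with independent noise. By sufficiency of $y+\tilde y$,

$$\mathcal I(\mu;y,\tilde y)=\tfrac12\log\det(I+2K)-D(\sqrt2\mu+z).$$

The normal law maximizes entropy for a given covariance, so

$$\mathcal I(\mu;y)\le\tfrac12\log\det(I+K),\qquad \mathcal I(\mu;\tilde y\mid y)\le\tfrac12\log\det(I+N).$$

Since $I+N_0=(I+2K)(I+K)^{-1}$, the chain rule and concavity of $\log\det$ give

$$2D(\sqrt2\mu+z)\ge\log\frac{\det(I+N_0)}{\det(I+N)}\ge\operatorname{tr}\{(I+N_0)^{-1}(N_0-N)\}\ge\tfrac12\operatorname{tr}(N_0-N).$$

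That is,

$$d(K)-\mathcal R\le4D(\sqrt2\mu+z).\tag{12}$$

Apply Lemma 1, using $d(2K)\le2d(K)$ and $g(2K)\le4g(K)$:

$$d(K)-\mathcal R\le(e^{2C_0\delta^2}-1)\min\{8d(K),16g(K)\}.\tag{13}$$

Because $\operatorname{tr}K-\mathcal R=g(K)+d(K)-\mathcal R$, this proves the second inequality of (6) for all $\delta$, with $C=32C_0$.

Define the absolute constant $\delta_0$ by $e^{2C_0\delta_0^2}-1=1/32$. For $\delta\le\delta_0$, (13) gives $1-\mathcal R/d(K)\le\min(C\delta^2,1/4)$. This proves the first inequality of (6) in that range.

*Step 2: the range $\delta>\delta_0$.* Put $s_0=\delta_0^2/\delta^2$. For an index set $H$, let $K_H=\sum_{j\in H}v_je_je_j'$. Starting from $H=\varnothing$, add one index at a time as long as some $j\notin H$ satisfies $e_j'(I+K_H)^{-1}e_j>s_0$.

By the first equality in (8) and the Cauchy–Schwarz inequality, each addition increases $d(K_H)$ by at least $v_js_0^2/(1+\delta^2)$. The final set therefore satisfies

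$$d(K_H)\ge\frac{s_0^2\operatorname{tr}K_H}{1+\delta^2},\qquad e_j'(I+K_H)^{-1}e_j\le s_0\quad(j\notin H).$$

Suppose first that $\operatorname{tr}K_H\ge d(K)/16$. Revealing the coefficients outside $H$ can only reduce $\mathcal R$. Applying (11) to the remaining model gives

$$\mathcal R\ge\frac{s_0^4\,d(K)}{48(1+\delta^2)^2e^{\delta^2}}\ge e^{-C\delta^2}d(K),$$

where the last step uses $\delta>\delta_0$.

Suppose instead that $\operatorname{tr}K_H<d(K)/16$. Let $y_0=z+\sqrt2\sum_{j\notin H}b_je_j$, and let $\zeta\sim N(0,2K_H)$ be independent of it. Write $\mathsf h$ for differential entropy. Adding an independent vector cannot decrease entropy, so $\mathsf h(\sqrt2\mu+z)\ge \mathsf h(y_0)$. Moreover,

$$\mathsf h(y_0+\zeta)-\mathsf h(y_0)=\mathcal I(\zeta;y_0+\zeta)\le \mathcal I(\zeta;z+\zeta)\le\operatorname{tr}K_H.$$

The vectors $\sqrt2\mu+z$ and $y_0+\zeta$ have the same covariance. Hence

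$$D(\sqrt2\mu+z)\le D(y_0+\zeta)+\operatorname{tr}K_H.$$

Multiplying $y_0+\zeta$ by $(I+2K_H)^{-1/2}$ preserves $D$. The result is a canonical model with coefficients bounded by $\delta\sqrt{2s_0}=\sqrt2\delta_0$, and the ordered eigenvalues of its signal matrix are at most those of $2K$. Lemma 1 gives $D(y_0+\zeta)\le d(2K)/32\le d(K)/16$.

Now (12) yields $\mathcal R\ge d(K)/2$. Since $\delta>\delta_0$, this completes the proof of (6) and of part (i).

*Step 3: sharpness.* In Case 1, $K\in[1,3/2]$ and $E\mu^3=\delta K/2$. The ridge error $e=\mu-Ky/(1+K)$ has mean $0$, and

$$E(ey^2)=\frac{\delta K}{2(1+K)},\qquad \operatorname{Var}(y^2)\le2(1+K)^2+\delta^2K.$$

Therefore

$$d(K)-\mathcal R=E\{E(e\mid y)^2\}\ge\frac{\{E(ey^2)\}^2}{\operatorname{Var}(y^2)}\ge c\delta^2.$$

Since $d(K)$ and $g(K)$ are at most $1$, both $d(K)/\mathcal R$ and $(\operatorname{tr}K-\mathcal R)/g(K)$ are at least $1+c\delta^2$. This settles $\delta\le1$. The example with $\delta=1$ also covers any bounded range of larger $\delta$, after decreasing $c$.

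For large $\delta$, use Cases 2 and 3. In Case 2, the estimator $\delta\operatorname{sign}(y)$ has risk at most $2\delta^2e^{-\delta^2/2}$, while $d(K)\ge1/2$. In Case 3, as $q\to0$,

$$\operatorname{tr}K-\mathcal R\ge\frac{\{Eb\sinh(\delta y)\}^2}{E\sinh^2(\delta y)}\sim q^2\delta^2\sinh(\delta^2),\qquad g(K)\sim q^2\delta^4.$$

Each of the two ratios thus exceeds $e^{c\delta^2}$ in the corresponding example. ∎

### Proof of Corollary 1

We use the following result of Bellec (2018). Let $y\sim N(f,\sigma^2I)$ with $\sigma$ known, and let $A_1,\dots,A_M$, $M\ge2$, be fixed matrices of operator norm at most $1$. There is a data-driven convex combination $\hat\mu$ of the $A_my$ such that, for every $f$,

$$E\|\hat\mu-f\|^2\le\min_mE\|A_my-f\|^2+C\sigma^2\log M.$$

Apply it to the fits that minimize $\|y-X\beta\|^2+(np/k)\|\beta_{S^c}\|^2$, for $|S|\le s$ and $k=1,\dots,p$. Their smoothing matrices have eigenvalues in $[0,1]$, and there are at most $(p+1)^{s+1}$ of them.

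Take $S=S_1$ and $k=\lceil pnv/\sigma^2\rceil\le p$. This fit is weighted ridge for a matrix $\tilde K\succeq K$ that is proportional to $K$ and satisfies $\operatorname{tr}(\tilde K-K)\le1$. Its risk is

$$p_1+\operatorname{tr}\{(I+\tilde K)^{-2}(K+\tilde K^2)\}\le p_1+d(\tilde K)\le R^{\rm WR}+1.$$

Average the oracle inequality over $\beta_U$ and apply (4). ∎

### Proof of Theorem 2

*Step 1: the periodic part of the noise.* For $0<h\le2\delta$, put $\omega=2\pi/h\ge\pi/\delta\ge\pi$. As in the smoothing of lattices (Micciancio and Regev, 2007), Poisson summation gives

$$\Pi_h(u):=h\sum_{l\in\mathbb Z}\phi(u+lh)=1+2\sum_{l\ge1}e^{-l^2\omega^2/2}\cos(l\omega u)\ge1-3e^{-\omega^2/2}.$$

The function $m_h=-\Pi_h'/\Pi_h$ is odd and $h$-periodic, and $m_h(\xi)=E(\xi\mid\xi\bmod h)$. Also $\sup|m_h|\le C\omega e^{-\omega^2/2}\le Ch^2$. By Parseval's identity,

$$\eta_h:=E\xi m_h(\xi)=Em_h(\xi)^2=\frac1h\int_0^h\frac{\Pi_h'^2}{\Pi_h}\le\frac{2\omega^2\sum_{l\ge1}l^2e^{-l^2\omega^2}}{1-3e^{-\omega^2/2}}.$$

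Since $\omega^2e^{-\omega^2}$ decreases for $\omega\ge\pi$, it follows that

$$\eta_h\le(1+C\delta^2)\eta,\qquad \eta_h\le\min(1/2,C\delta^2).\tag{14}$$

*Step 2: a discrete Stein kernel.* With $u_l=u+(l+\tfrac12)h$, define

$$k_h(u)=h\sum_{l\ge0}\{u_l-m_h(u_l)\}\phi(u_l).$$

Then

$$k_h(u+h/2)-k_h(u-h/2)=-h\{u-m_h(u)\}\phi(u).\tag{15}$$

The corresponding sum over all $l\in\mathbb Z$ vanishes by the definition of $m_h$, and the summand is an odd function of $u_l$. Hence $k_h$ is even.

On an interval of length $h$, the midpoint rule for $\int f$ has error at most $(h^2/8)\int|f''|$. For $u\ge0$, apply it on $[u,\infty)$ to $t\phi(t)$ and to $\phi(t)$. Together with $\sup|m_h|\le Ch^2$ and evenness, this gives

$$|k_h(u)-\phi(u)|\le Ch^2(1+u^2)\phi(u)\qquad(u\in\mathbb R).$$

Since $E\{\phi(\xi\pm h/2)/\phi(\xi)-1\}^2=e^{h^2/4}-1$, we obtain

$$E\{k_h(\xi\pm h/2)/\phi(\xi)-1\}^2\le Ch^2.\tag{16}$$

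*Step 3: the score.* Let $\psi^0$ be (10) with this kernel. Let $\bar m$ and $\bar\eta$ be the averages of $m_{|\Delta|}$ and $\eta_{|\Delta|}$ under the law of $\Delta$ reweighted by $\Delta^2/(2v)$, which is a probability law. The symmetry of $\Delta$ and (15) give

$$E(\psi^0\mid\xi)=-\xi+\bar m(\xi).$$

We have $E\xi\bar m(\xi)=\bar\eta$, and $E\bar m(\xi)^2\le\bar\eta$ by Jensen's inequality. Thus $Eb\psi^0=-E\xi\psi^0=1-\bar\eta$, and $\psi=\psi^0/(1-\bar\eta)$ is a score. By (14),

$$E\{\bar\psi(\xi)+\xi\}^2=\frac{E\{\bar m(\xi)-\bar\eta\xi\}^2}{(1-\bar\eta)^2}\le\frac{\bar\eta}{(1-\bar\eta)^2}\le(1+C\delta^2)\eta.$$

Write $\psi^0=b/v+r$. Since $E_{b'}\Delta=b$, Jensen's inequality and (16) give $Er^2\le C\delta^2/v$. Also $Ebr=-\bar\eta\le0$. Hence $vE(\psi^0)^2\le1+C\delta^2$, and by (14) the same bound holds for $\psi$ with a larger $C$.

Lemma 2 now applies with $A=1+C\delta^2$ and $B=(1+C\delta^2)\eta$. This proves the upper bound.

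*Step 4: the lower bound.* In Case 4, let $L$ be the largest even integer with $\Lambda_0:=L\delta^2\le\Lambda$. If $L=0$, then $\Lambda<2$ and the claim follows from $\mathcal E\ge1$. Otherwise $\|K\|\le\Lambda_0$ and

$$y_i=\beta_1+u_i+\varepsilon_i,\qquad u_i\in2\delta\mathbb Z,\qquad \operatorname{Var}u_i=\Lambda_0.$$

Weighted ridge estimates $\beta_1$ by $\bar y$, with risk $(1+\Lambda_0)/n$.

Put $\omega=\pi/\delta$ and $\nu=\omega e^{-\omega^2/2}$, so that $\nu^2=\eta/2$. For $t\in[0,1]$, consider the equivariant estimator

$$\hat\beta_1=\bar y+\frac t{n\nu}\sum_{i=1}^n\sin\{\omega(y_i-\bar y)\}.$$

We have $\omega u_i\in2\pi\mathbb Z$ and $E\,\omega\cos(\omega\varepsilon_i)=\nu$. Let $n\to\infty$ with $\delta$ and $L$ fixed. The addition formula for the sine gives

$$\hat\beta_1-\beta_1=\frac1n\sum_{i=1}^n\Big\{(1-t)(u_i+\varepsilon_i)+\frac t\nu\sin(\omega\varepsilon_i)\Big\}+O_{L^2}(n^{-1}).$$

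Since $E\varepsilon_i\sin(\omega\varepsilon_i)=\nu$ and $E\sin^2(\omega\varepsilon_i)\le1/2$,

$$\lim_n nE(\hat\beta_1-\beta_1)^2\le1+(1-t)^2\Lambda_0+t^2/\eta.$$

The minimum over $t$ is $1+\Lambda_0/(1+\eta\Lambda_0)$. Using $\Lambda_0\ge\Lambda-2$, we conclude that

$$\mathcal E(\delta,\Lambda)\ge\frac{(1+\Lambda_0)(1+\eta\Lambda_0)}{1+\Lambda_0+\eta\Lambda_0}\ge\frac{1+\eta\Lambda_0}{1+\eta}\ge(1-3\eta)(1+\eta\Lambda).\qquad∎$$

### Proof of Corollary 2

Part (i) is immediate from Theorem 2. For (ii), note that $\delta_n^2\log\{\Lambda_n\eta(\delta_n)\}\to t-\pi^2$. For (iii), $\|K\|\le\operatorname{tr}K\le p_n\delta_n^2$, so $\|K\|\eta(\delta_n)\le2\pi^2p_ne^{-\pi^2/\delta_n^2}\to0$. ∎

### Proof of Theorem 3

In the canonical model, each coefficient satisfies $b\mid t\sim N(0,t^2)$, with $t\le\tau$ and $Et^2=v$.

First take $\psi=(b-t^2\xi)/v$. Given $t$, the variables $\psi$ and $b+\xi$ are jointly normal and uncorrelated, and $Eb\psi=1$. So $\psi$ is a score. We have $\bar\psi=-\xi$ and

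$$vE\operatorname{Var}(\psi\mid\xi)=1+\operatorname{Var}(t^2)/v\le1+\tau^2.$$

Lemma 2 with $B=0$ gives the first bound.

For $\tau<1$, let $\tilde t$ be an independent copy of $t$, write $\phi_s$ for the $N(0,s)$ density, and take

$$\psi=\frac bv\,E_{\tilde t}\Big[\frac{\phi_{1+\tilde t^2-t^2}(\xi)}{\phi(\xi)}\Big]-\xi.$$

For smooth compactly supported $f$, Stein's identity in $b$ given $t$ yields

$$E(\psi+\xi)f(b+\xi)=E\Big[\frac{t^2}v\,f'\big(\sqrt{1+\tilde t^2}\,\xi\big)\Big]=Ef'(b+\xi)=E\xi f(b+\xi).$$

Also $Eb\psi=1$, so $\psi$ is a score. The conditional symmetry of $b$ gives $\bar\psi=-\xi$.

Finally, $\int\phi_{1+s}^2/\phi=(1-s^2)^{-1/2}$ for $|s|<1$. Jensen's inequality then gives $vE\operatorname{Var}(\psi\mid\xi)\le(1-\tau^4)^{-1/2}$, and Lemma 2 with $B=0$ completes the proof. ∎
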